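\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dv}{div}

\title{Stein's Paradox in Personalized Federated Learning\\ under Privacy and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a federation can be guaranteed to improve on local training, in the sense of Stein's paradox, when it must respect privacy or a communication budget. For general statistical models with strictly convex losses, we prove that admissible local estimators cannot be dominated under pure, R\'enyi or Gaussian differential privacy. Nor can they be dominated with a bounded number of bits and no shared randomness. Under $(\eps,\delta)$-differential privacy there is a sharp threshold at $\log(1/\delta)/\eps$ clients. Below it, a protocol that never does harm almost always returns the local estimates. Above it, in the Gaussian model with known clusters, a one-round protocol dominates local training and nearly attains the Bayes risk. For scalar means, we also find the optimal exponent of the harm under pure privacy, and show that with shared randomness exactly two bits are needed for domination.
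\end{abstract}

\section{Introduction}

A hospital or a phone that takes part in federated learning (FL) always has the option of training on its own data instead. Personalized FL aims to do better by pulling each client's model toward the models of similar clients \cite{HR20,LHK22}. When the presumed similarity is absent, this pull does harm. One would like the federation as a whole never to be worse off than under local training, and to be much better off when its clients are alike.

Stein's paradox is a guarantee of this kind. If three or more clients each observe a normal mean, the James--Stein estimator has smaller total risk than local training at every parameter value \cite{JS61}. However, it is computed from the pooled, exact data. Lyu, Hanzely and Kolar \cite{LHK22} study personalization with known clusters. They ask whether the clusters provably improve on local training, and whether the resulting estimator is optimal. They prove optimality within a class of linear unbiased estimators and observe that a James--Stein estimator does better. They leave open how to approximate such estimators with little communication and with privacy.

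We determine when Stein's guarantee survives these two constraints. Call a protocol \emph{safe} if its total risk never exceeds that of local training. We take each local estimator to be admissible, since otherwise a client could improve without collaborating at all.

Our first results hold for general statistical models. A safe protocol that satisfies pure, R\'enyi or Gaussian differential privacy must return exactly the local estimates, for any number of clients and any finite privacy budget (Theorem~\ref{thm:priv}). This covers every method whose privacy comes from finitely many uses of the Laplace or Gaussian mechanism. Likewise, a safe protocol that exchanges a bounded number of bits without shared randomness gains nothing (Theorem~\ref{thm:comm}).

Under $(\eps,\delta)$-differential privacy the paradox returns, at a sharp threshold. For fixed $\eps$ and small $\delta$, a safe protocol with fewer than $(1-\alpha)\log(1/\delta)/\eps$ clients saves a vanishing fraction of the local risk. With more than $(1+\alpha)\log(1/\delta)/\eps$ clients in the Gaussian model, we construct a safe protocol that nearly matches an oracle who knows the distribution of the parameters in each cluster (Theorem~\ref{thm:main}). To leading order, the threshold depends neither on the dimension nor on the local estimator. The table summarizes the results.

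\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Constraint & Negligible safe gain & Nearly full safe gain\\
\hline
Pure, R\'enyi or Gaussian privacy & every $n$ & never\\
$(\eps,\delta)$-privacy, trusted server & $n\eps\le(1-\alpha)\log\frac1\delta$ & $n\eps\ge(1+\alpha)\log\frac1\delta$\\
$(\eps,\delta)$-local privacy & $n\ll1/\delta$ & $n\gg1/\delta$\\
Bounded bits, no shared randomness & every budget & never\\
Shared randomness, scalar means & one bit & $O(1)$ bits in total\\
\hline
\end{tabular}
\end{center}

Finally, we quantify the failure of safety under pure privacy. For scalar means, the smallest worst-case harm per client that is compatible with a constant gain is $e^{-(2+o(1))n\eps}$ (Theorem~\ref{thm:pure}).

\subsection{Related work}

This paper draws on private personalization, the theory of admissibility, and empirical Bayes.

Error bounds for private personalization and transfer learning appear in \cite{Jain21,Liu22,Ozkara23,Li24}, and \cite{CZLS21} compares the minimax rates of local and global training. A constrained risk inequality under federated privacy is proved in \cite{CCV25}. Shrinkage has been used to denoise private releases \cite{BW18}, and the normal means problem has been studied under bit constraints \cite{ZL14}. To our knowledge, none of this work decides whether local training is admissible among constrained protocols.

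The closest earlier result is Gutmann's theorem that Stein's paradox cannot occur on finite sample spaces \cite{Gut82}. Theorem~\ref{thm:comm} extends it to arbitrary sample spaces and requires only the communication to be finite. Our Lemma~\ref{lem:sep} is a form of the classical necessary condition for admissibility \cite{Stein55,LeCam55,Far68}. We use Brown's description of admissible rules \cite{Brown71}, Stein's risk identity \cite{Stein81}, Strawderman's mixtures over scales \cite{Straw71}, and limited translation rules \cite{EM71}. The trade-off between gain and harm for a single mean is studied in \cite{Bickel83}. See \cite{BSG26} for recent work on minimax shrinkage without constraints.

Our oracle is Robbins's compound decision benchmark \cite{Rob51}. Much faster rates than ours are known when neither privacy nor safety is required \cite{JZ09,CW26}. The algorithm uses the billboard model \cite{Hsu14} and a thresholded noisy count \cite{DL09}. The quantity $\log(1/\delta)/\eps$ is familiar from private partition selection \cite{Des22}, where it arises because the domain is unknown. Here we ask for accuracy only on a known bounded set, and the threshold is forced by safety.

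\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\phi$ for the standard Gaussian density. The law $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. The data of all clients other than $i$ are denoted $y_{-i}$. A \emph{field} is a smooth, compactly supported map from $\RR^d$ to $\RR^d$.

\section{Model Formulation}

There are $n$ clients, divided into $k$ known clusters $\cI_1,\dots,\cI_k$. Client $i$ holds a data set $Y_i\sim P_{i,\theta_i}$, and the data sets are independent. The vector $\theta=(\theta_1,\dots,\theta_n)$ ranges over a product of arbitrary parameter sets. Client $i$ chooses an action $a\in\RR^{d_i}$ and suffers a finite loss $\ell_i(\theta_i,a)\ge0$. Its local rule $T_i(Y_i)$ has risk $R_i(\theta_i,T_i)$.

\begin{assumption}\label{as:adm}
Each $T_i$ has finite risk and is admissible among randomized rules based on $Y_i$.
\end{assumption}

\begin{assumption}\label{as:cvx}
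Each family $\{P_{i,\theta_i}\}$ has densities with respect to a $\sigma$-finite measure on a standard Borel space. Each $\ell_i(\theta_i,\cdot)$ is strictly convex and tends to infinity at infinity.
\end{assumption}

A \emph{protocol} is a randomized map from $(Y_1,\dots,Y_n)$ to actions $(\hat\theta_1,\dots,\hat\theta_n)$. Its total risk and that of local training are
\[
\cR(\theta)=\sum_i\EE_\theta\,\ell_i(\theta_i,\hat\theta_i),\qquad
\cR^{\rm lt}(\theta)=\sum_iR_i(\theta_i,T_i).
\]
Let $\Delta=\cR-\cR^{\rm lt}$. The protocol is \emph{safe} if $\Delta\le0$ everywhere. It \emph{dominates} local training if, in addition, $\Delta<0$ somewhere.

We use joint differential privacy \cite{Kearns14}, which lets a client's own model depend freely on its own data. A protocol is \emph{$(\eps,\delta)$-private} if, whenever $y$ and $y'$ differ only in the data of client $i$,
\[
\PP(\hat\theta_{-i}\in A\mid y)\le e^\eps\,\PP(\hat\theta_{-i}\in A\mid y')+\delta
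\qquad\text{for all events }A.
\]
We call it \emph{breach-free} if for every $\delta>0$ it is $(\eps,\delta)$-private for some finite $\eps$. Pure, R\'enyi, concentrated and Gaussian differential privacy all imply this \cite{BS16,Mir17,DRS22}.

A protocol is \emph{$(\eps,\delta)$-locally private} if each client publishes one message that is $(\eps,\delta)$-differentially private in its data, given the earlier messages and any shared randomness. Each client then acts on the public information and on its own data and coins.

In a \emph{finite} protocol, the clients and a server have independent private coins. The record of past messages determines who speaks next. Each message is a function of that record and of the sender's data and coins. The complete record takes finitely many values, and $\hat\theta_i$ is a function of it and of the data and coins of client $i$.

\section{Impossibility Results}

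\subsection{Privacy}

In a safe protocol, some value of the other clients' data must nearly switch off the collaboration for any given client.

\begin{lemma}\label{lem:off}
Suppose that Assumptions~\ref{as:adm} and~\ref{as:cvx} hold and the protocol is safe. For every $i$, $\theta_i$ and $\eta>0$ there is a value $z$ of $Y_{-i}$ such that
\[
\EE_{\theta_i}\big[\min\{1,\|\hat\theta_i-T_i(Y_i)\|\}\;\big|\;Y_{-i}=z\big]<\eta .
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:off}.\end{proof}

For the James--Stein estimator, any very large $z$ works. Privacy then transfers this behavior from $z$ to all other data sets.

\begin{theorem}\label{thm:priv}
Suppose that Assumptions~\ref{as:adm} and~\ref{as:cvx} hold and the protocol is safe. Let
\[
\pi=\begin{cases}
0&\text{if it is breach-free},\\
\delta\sum_{s=0}^{n-2}e^{s\eps}&\text{if it is $(\eps,\delta)$-private},\\
(n-1)\delta&\text{if it is $(\eps,\delta)$-locally private}.
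\end{cases}
\]
Then for every $i$ and $\theta_i$, for $P_{i,\theta_i}$-almost every $y_i$, and for every $y_{-i}$,
\[
\PP\big(\hat\theta_i\ne T_i(y_i)\mid Y=y\big)\le\pi .
\]
In particular, $\cR(\theta)\ge(1-\pi)\cR^{\rm lt}(\theta)$ for every $\theta$.
\end{theorem}
\begin{proof}See Section~\ref{pf:priv}.\end{proof}

In the second case, $\pi\le n\delta^\alpha$ whenever $n\eps\le(1-\alpha)\log(1/\delta)$.

\subsection{Communication}

The next result needs no assumption on the models or on the shape of the losses.

\begin{theorem}\label{thm:comm}
Under Assumption~\ref{as:adm}, no finite protocol dominates local training.
\end{theorem}
\begin{proof}See Section~\ref{pf:comm}.\end{proof}

If all sample spaces are finite, the clients can broadcast their data. This recovers Gutmann's theorem in our setting.

\section{Algorithm and Risk Analysis}\label{sec:alg}

From now on $Y_i\sim N(\theta_i,I_d)$ and the loss is squared error. All clients use the same local rule $T$, with risk $R(\cdot,T)$.

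\begin{assumption}\label{as:gauss}
The rule $T$ is admissible and $T(y)-y$ is bounded. For some $r$, an unconstrained protocol with $r$ clients dominates local training.
\end{assumption}

The last condition says only that there is a paradox to preserve. The assumption holds for $T(y)=y$ when $d\le2$. When $d\ge3$, it holds for the generalized Bayes rule of Stein's prior $\|\theta\|^{2-d}$; see Section~\ref{pf:prelim}.

\subsection{Technical Preliminaries}

By Theorem~\ref{thm:known}, $T(y)=y+\nabla\log m(y)$ for a positive analytic function $m$. For a field $g$, Gaussian integration by parts gives
\begin{equation}\label{eq:sure}
R(\vartheta,T+g)-R(\vartheta,T)=\EE_\vartheta\,u_g(Y),
\qquad u_g=\frac2m\dv(mg)+\|g\|^2 .
\end{equation}
The function $u_g$ is continuous and compactly supported, and it is convex in $g$. For a distribution $G$ on $\RR^d$, let $B(G)$ be the smallest value of $\int R(\vartheta,S)\,dG(\vartheta)$ over all rules $S$.

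\begin{proposition}\label{prop:prelim}
Suppose that Assumption~\ref{as:gauss} holds.
\begin{enumerate}
\item[(a)] For all $V,\zeta>0$ there is a finite set $\cG$ of fields, containing $0$, such that
\[
\min_{g\in\cG}\int R(\vartheta,T+g)\,dG\le B(G)+\zeta
\qquad\text{whenever}\quad\int\|\vartheta\|^2dG\le V .
\]
\item[(b)] For every closed ball $W$ and $\eta\in(0,1)$ there are a field $g_0$ and a number $a>0$ such that $u_{g_0}\le-a$ on $W$ and $u_{g_0}\le a\eta/6$ everywhere.
\item[(c)] There is an $r$-client protocol $Q$ such that, for every closed ball $W$, some $c_W>0$ and all $\theta$, its excess risk satisfies
\begin{equation}\label{eq:reserve}
\Delta_Q(\theta)\le-c_W\,\PP_\theta(Y_1,\dots,Y_r\in W).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{pf:prelim}.\end{proof}

\subsection{Gated Empirical Bayes (Gated-EB)}

Fix an accuracy $\alpha\in(0,1)$ and let $\bar R=\sup_\vartheta R(\vartheta,T)<\infty$. Choose the following in order. They depend only on $\alpha$, $d$ and $T$.
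\begin{itemize}
\item Take $\cG$ from Proposition~\ref{prop:prelim}(a) with $V=3\bar R/\alpha^2$ and $\zeta=\alpha/3$. Put $U_1=\max\{1,\max_{g\in\cG}\|u_g\|_\infty\}$ and $\eta=\alpha/(12U_1)$.
\item Let $W$ be a closed ball centered at $0$ that contains the supports of all $g\in\cG$ and has squared radius at least $2(d+1/\alpha)/\eta^2$.
\item Take $g_0$ and $a$ from part (b). Put $U=\max\{U_1,\|u_{g_0}\|_\infty\}$, $\kappa=a\eta^2/2$ and $\beta=\min\{\eta,\kappa/(3U)\}$.
\item Partition $W$ into cells $W_1,\dots,W_L$ on each of which every $u_g$, $g\in\cG$, varies by at most $\kappa/6$. Fix points $w_l\in W_l$.
\end{itemize}
Finally, put $\tau=(1-\eta)n$, $\eps_1=(1-\eta)\eps$ and $\delta_0=\min\{\delta,\eta\}/2$.

\medskip\noindent\textbf{Algorithm 1} (Gated-EB).
\begin{enumerate}
\item With probability $\delta_0$, the server runs $Q$ on a uniformly random ordered $r$-tuple of distinct clients. All other clients use $T$, and the algorithm stops.
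\item Otherwise each client reports which cell contains $Y_i$, or that $Y_i\notin W$. Let $N$ be the number of clients in $W$, and let $H_{jl}$ be the number of clients of cluster $j$ in $W_l$.
\item The server draws independent $\nu\sim\mathrm{Lap}(1/\eps_1)$ and $\xi_{jl}\sim\mathrm{Lap}(2/(\beta\eps))$, and publishes
\[
\tilde N=N+\min\{\nu,\tau-r\},\qquad \tilde H_{jl}=H_{jl}+\xi_{jl}.
\]
\item Client $i\in\cI_j$ removes its own contribution. If $\tilde N-\ind_W(Y_i)\le\tau$, it outputs $T(Y_i)$. Otherwise it selects, breaking ties in a fixed order,
\[
\hat g_i=\arg\min_{g\in\cG}\sum_l\big(\tilde H_{jl}-\ind_{W_l}(Y_i)\big)u_g(w_l)
\]
and outputs $T(Y_i)+\eta\,g_0(Y_i)+(1-\eta)\,\hat g_i(Y_i)$.
\end{enumerate}

Outside Step 1, each client sends $\lceil\log_2(L+1)\rceil$ bits, and only the count $N$ is aggregated across clusters.

The field $\hat g_i$ produces the gain. The field $g_0$ pays for errors in selecting $\hat g_i$, provided that at least $\eta n$ clients lie in $W$. If fewer do, a client passes the test in Step 4 with probability roughly $e^{-n\eps}$, and Step 1 pays for that event. Balancing $e^{-n\eps}$ against $\delta$ gives the threshold. Step 1 is not private by itself, but Theorem~\ref{thm:priv} shows that no dominating protocol can be breach-free.

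\subsection{Risk Analysis}

Let $G_j$ be the empirical distribution of $\{\theta_i\}_{i\in\cI_j}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:gauss} holds. For every $\alpha\in(0,1)$ there is a constant $C=C(\alpha,d,T)$ with the following property. Let $\eps\in(0,1]$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
n\eps\ge(1+\alpha)\log\frac1\delta+C\log(2n)
\qquad\text{and}\qquad n\eps\ge Ck .
\end{equation}
Then:
\begin{enumerate}
\item[(i)] Algorithm 1 is $(\eps,\delta)$-private.
\item[(ii)] $\cR(\theta)<\cR^{\rm lt}(\theta)$ for every $\theta\in\RR^{nd}$.
\item[(iii)] $\cR(\theta)\le\sum_j|\cI_j|\,B(G_j)+\alpha n$ whenever $\frac1n\sum_i\|\theta_i\|^2\le1/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

The benchmark in (iii) is at most the risk of shrinking each client linearly toward its true cluster mean with the best coefficient for that cluster. The threshold applies to the whole federation: the average cluster needs only $C/\eps$ clients, however small $\delta$ is.

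\section{Pure Privacy, Local Privacy and Shared Randomness}

Under pure privacy, every gain causes harm at some parameter value. For scalar means we identify the optimal exponent.

\begin{theorem}\label{thm:pure}
Let $d=1$, $T(y)=y$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] If an $(\eps,0)$-private protocol has $\Delta(\theta^*)\le-\gamma n$ for some $\theta^*$ and $\gamma>0$, then $\sup_\theta\Delta(\theta)\ge n\gamma^4e^{-2n\eps}/12800$.
\item[(b)] For every $\alpha\in(0,1)$ there is $C$ such that, if $n\eps\ge Ck$, some $(\eps,0)$-private protocol satisfies Theorem~\ref{thm:main}(iii) and has $\sup_\theta\Delta(\theta)\le ne^{-(2-\alpha)n\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:pure}.\end{proof}

Theorem~\ref{thm:comm} covers any bounded number of shared random bits, since the server can send them. A shared continuous random variable changes the answer.

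\begin{theorem}\label{thm:bits}
Let $d=1$, $T(y)=y$ and $n\ge3$, and allow shared randomness.
\begin{enumerate}
\item[(a)] Local training is dominated by a protocol in which two clients broadcast one bit each.
\item[(b)] It is not dominated by any protocol in which at most one client, selected by the shared randomness, speaks.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:bits}.\end{proof}

\begin{corollary}\label{cor:sample}
Suppose that Assumption~\ref{as:gauss} holds and $k=1$. For every $\alpha\in(0,1)$ there is $C$ such that conclusions (ii) and (iii) of Theorem~\ref{thm:main} are attained
\begin{enumerate}
\item[(a)] by a $(0,\delta)$-locally private protocol, if $n\ge C/\delta$;
\item[(b)] by a protocol with shared randomness that broadcasts at most $C$ bits in total, if $d=1$, $T(y)=y$ and $n\ge C$.
\end{enumerate}
\end{corollary}
\begin{proof}See Section~\ref{pf:sample}.\end{proof}

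\section{Case Study: Hierarchical Linear Model}

In the model of \cite{LHK22}, cluster centers are Gaussian around a global mean, and client parameters are Gaussian around their cluster center. Client $i$ observes $X_i\theta_i$ in Gaussian noise of variance $\sigma_i^2$. Suppose that $X_i^TX_i=\sigma_i^2I_d$. The local least squares estimate is then a sufficient statistic $Y_i\sim N(\theta_i,I_d)$.

We allow non-Gaussian effects as well. Nature draws distributions $\Gamma_1,\dots,\Gamma_k$ in any way, and then draws $\theta_i\sim\Gamma_j$ independently for $i\in\cI_j$. Assume that $\EE\|\theta_i\|^2\le V_0$ for all $i$. Let $\cR^*$ be the smallest expected total risk of any estimator that knows this prior and sees all the data.

\begin{corollary}\label{cor:hlm}
Suppose that Assumption~\ref{as:gauss} holds. Fix $d$, $T$, $V_0$ and $\eps\in(0,1]$. Let $\delta\to0$ with $n\eps/\log(1/\delta)\to x\in(0,\infty)$ and $k=o(n)$. Then, with the infimum taken over safe $(\eps,\delta)$-private protocols,
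\[
\inf\EE\,\cR(\theta)=\begin{cases}
\EE\,\cR^{\rm lt}(\theta)-o(n)&\text{if }x<1,\\
\cR^*+o(n)&\text{if }x>1.
\end{cases}
\]
For $x>1$ this is attained by Algorithm 1, which does not know the prior.
\end{corollary}
\begin{proof}See Section~\ref{pf:hlm}.\end{proof}

Above the threshold, Gated-EB therefore comes within $o(1)$ per client of every estimator. This includes the generalized least squares and James--Stein estimators whose federated approximation was left open in \cite{LHK22}.

\subsection{Limitations}

Our positive results assume Gaussian noise with a common known covariance. Their constants are not optimized, and the number of cells can grow exponentially with $d$. Theorems~\ref{thm:priv} and~\ref{thm:comm} concern exact safety, and Theorem~\ref{thm:pure} shows that the unavoidable harm can be very small in a large federation. They also do not apply to inadmissible baselines, such as least squares with $d\ge3$, which each client can improve alone.

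\section{Conclusions and Future Directions}

Breach-free privacy and finite communication each rule out a uniform improvement over admissible local training. Under $(\eps,\delta)$-privacy in the Gaussian model, the attainable improvement jumps from almost none to almost the full Bayes gain at $\log(1/\delta)/\eps$ clients. It remains to find the width of this transition, the optimal regret above it, and a construction for heterogeneous designs whose cost is polynomial in $d$.

\begin{thebibliography}{99}\small
\bibitem{BW18} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. \emph{ICML}, 2018.
\bibitem{BSG26} P.~Bhagwat, W.~Strawderman and E.~George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.
\bibitem{Bickel83} P.~Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, 1983.
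\bibitem{BT82} R.~Bott and L.~Tu. \emph{Differential Forms in Algebraic Topology}. Springer, 1982.
\bibitem{Brown71} L.~Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann.\ Math.\ Statist.}\ 42, 1971.
\bibitem{Brown86} L.~Brown. \emph{Fundamentals of Statistical Exponential Families}. IMS, 1986.
\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{CCV25} T.~Cai, A.~Chakraborty and L.~Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337, 2025.
\bibitem{CW26} J.~Chen and Y.~Wu. Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
\bibitem{CZLS21} S.~Chen, Q.~Zheng, Q.~Long and W.~Su. A theorem of the alternative for personalized federated learning. arXiv:2103.01901, 2021.
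\bibitem{Des22} D.~Desfontaines, J.~Voss, B.~Gipson and C.~Mandayam. Differentially private partition selection. \emph{PoPETs}, 2022.
\bibitem{DRS22} J.~Dong, A.~Roth and W.~Su. Gaussian differential privacy. \emph{J.\ R.\ Stat.\ Soc.\ B} 84, 2022.
\bibitem{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{EM71} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{J.\ Amer.\ Statist.\ Assoc.}\ 66, 1971.
\bibitem{Far68} R.~Farrell. On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. \emph{Ann.\ Math.\ Statist.}\ 39, 1968.
\bibitem{Gut82} S.~Gutmann. Stein's paradox is impossible in problems with finite sample space. \emph{Ann.\ Statist.}\ 10, 1982.
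\bibitem{HR20} F.~Hanzely and P.~Richt\'arik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
\bibitem{Hsu14} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden and Z.~S.~Wu. Private matchings and allocations. \emph{STOC}, 2014.
\bibitem{Jain21} P.~Jain, J.~Rush, A.~Smith, S.~Song and A.~Thakurta. Differentially private model personalization. \emph{NeurIPS}, 2021.
\bibitem{JS61} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\bibitem{JZ09} W.~Jiang and C.-H.~Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann.\ Statist.}\ 37, 2009.
\bibitem{Kearns14} M.~Kearns, M.~Pai, A.~Roth and J.~Ullman. Mechanism design in large games: incentives and privacy. \emph{ITCS}, 2014.
\bibitem{LeCam55} L.~Le Cam. An extension of Wald's theory of statistical decision functions. \emph{Ann.\ Math.\ Statist.}\ 26, 1955.
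\bibitem{Li24} M.~Li, Y.~Tian, Y.~Feng and Y.~Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.
\bibitem{Liu22} Z.~Liu, S.~Hu, Z.~S.~Wu and V.~Smith. On privacy and personalization in cross-silo federated learning. \emph{NeurIPS}, 2022.
\bibitem{LHK22} B.~Lyu, F.~Hanzely and M.~Kolar. Personalized federated learning with multiple known clusters. arXiv:2204.13619, 2022.
\bibitem{Mir17} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{Ozkara23} K.~Ozkara, A.~Girgis, D.~Data and S.~Diggavi. A statistical framework for personalized federated learning and estimation: theory, algorithms, and privacy. \emph{ICLR}, 2023.
\bibitem{Rob51} H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium}, 1951.
\bibitem{Stein55} C.~Stein. A necessary and sufficient condition for admissibility. \emph{Ann.\ Math.\ Statist.}\ 26, 1955.
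\bibitem{Stein56} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Third Berkeley Symposium}, 1956.
\bibitem{Stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann.\ Statist.}\ 9, 1981.
\bibitem{Straw71} W.~Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann.\ Math.\ Statist.}\ 42, 1971.
\bibitem{ZL14} Y.~Zhu and J.~Lafferty. Quantized estimation of Gaussian sequence models in Euclidean balls. \emph{NeurIPS}, 2014.
\end{thebibliography}

\appendix
\section{Missing Lemmas and Proofs}

\subsection{Proof of Lemma~\ref{lem:off}}\label{pf:off}

Consider one client and drop its index. Add a point $\infty$ to the action space and give it infinite loss. Let $\mathcal D$ be the set of randomized rules with values in this compact space. By Theorem~\ref{thm:compact}, $\mathcal D$ is compact. For $K\in\mathcal D$, put $e(\vartheta,K)=R(\vartheta,K)-R(\vartheta,T)$. A rule whose risk is finite everywhere almost surely avoids $\infty$, so it is an ordinary randomized rule.

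\begin{lemma}\label{lem:sep}
Let $\cK\subseteq\mathcal D$ be nonempty, closed and convex, and let $b\in\RR$. Suppose that every $K\in\cK$ has $e(\vartheta,K)>b$ for some $\vartheta$. Then some finitely supported prior $\mu$ satisfies $\inf_{K\in\cK}\int e(\vartheta,K)\,d\mu>b$.
\end{lemma}
\begin{proof}
Define $e_M(\vartheta,K)$ by replacing the loss of $K$ with $\min\{\ell,M\}$. This truncated loss is continuous on the compact action space. Hence $e_M$ is affine and continuous in $K$, and it increases to $e$ as $M\to\infty$.

The open sets $\{K:e_M(\vartheta,K)>b\}$ cover $\cK$. Take a finite subcover, indexed by pairs $(\vartheta_s,M_s)$, $s=1,\dots,t$. The image of $\cK$ under $K\mapsto(e_{M_s}(\vartheta_s,K))_s$ is compact, convex and disjoint from $(-\infty,b]^t$. A strictly separating functional is bounded above on $(-\infty,b]^t$, so its coefficients are nonnegative. Normalizing them gives $\mu$, because $e\ge e_M$.
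\end{proof}

We apply this lemma twice. First, let $\gamma>0$. By admissibility, no rule has $e\le-\gamma$ everywhere. Thus some finitely supported prior $\mu$ satisfies
\begin{equation}\label{eq:almost}
\int e(\vartheta,K)\,d\mu\ge-\gamma\qquad\text{for all }K\in\mathcal D.
\end{equation}

Second, fix $\theta_i$ and $\eta\in(0,1)$. Let $\cK_\eta$ consist of the rules of client $i$ whose output $A$ satisfies $\EE_{\theta_i}\min\{1,\|A-T_i(Y_i)\|\}\ge\eta$. This set is closed and convex. Suppose that a member had $e\le0$ everywhere. By strict convexity, the rule $(A+T_i(Y_i))/2$ would have $e\le0$ everywhere and $e<0$ at $\theta_i$, contradicting admissibility. Lemma~\ref{lem:sep} therefore gives a finitely supported prior $\mu_i$ and $\gamma>0$ with $\int e\,d\mu_i\ge\gamma$ on $\cK_\eta$.

Let $K_{j,z}$ be the rule that the protocol induces for client $j$ when $Y_{-j}=z$. Suppose that $K_{i,z}\in\cK_\eta$ for every $z$. For $j\ne i$, take $\mu_j$ from \eqref{eq:almost} with $\gamma/n$ in place of $\gamma$. Under the product of these priors, $Y_{-j}$ is independent of $(\theta_j,Y_j)$ for every $j$. Conditioning the $j$th term of $\Delta$ on $Y_{-j}$ gives
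\[
\int\Delta\,d(\mu_1\times\dots\times\mu_n)\ge\gamma-(n-1)\gamma/n>0 .
\]
This contradicts safety. \qed

\subsection{Proof of Theorem~\ref{thm:priv}}\label{pf:priv}

Fix $i$ and write $K_z=K_{i,z}$. We claim that for every $\pi'>\pi$ there is $c<\infty$ such that
\begin{equation}\label{eq:group}
K_z(y_i,A)\le c\,K_{z'}(y_i,A)+\pi'\qquad\text{for all }y_i,\ z,\ z',\ A.
\end{equation}
Change $z$ into $z'$ one client at a time, using $(\eps_s,\delta_s)$-privacy at step $s$. This gives the factor $e^{\eps_1+\dots+\eps_{n-1}}$ and the additive term $\sum_s\delta_se^{\eps_1+\dots+\eps_{s-1}}$. For an $(\eps,\delta)$-private protocol, the additive term equals $\pi$. For a breach-free protocol, choose $\delta_1,\eps_1,\delta_2,\eps_2,\dots$ in turn so that each summand is at most $\pi'/n$.

For a locally private protocol, replacing $z$ by $z'$ changes the input of $n-1$ messages. Adaptive composition (Theorem~\ref{thm:dp}) gives \eqref{eq:group} with $c=e^{(n-1)\eps}$ and additive term $(n-1)\delta$. This proves the claim.

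Now fix $\theta_i$. By Lemma~\ref{lem:off}, there are $z_1,z_2,\dots$ such that
\[
D_t(y_i)=\int\min\{1,\|a-T_i(y_i)\|\}\,K_{z_t}(y_i,da)
\]
has $P_{i,\theta_i}$-mean at most $2^{-t}$. Hence $D_t(y_i)\to0$ for almost every $y_i$. Fix such a $y_i$ and put $A_s=\{a:\|a-T_i(y_i)\|>s\}$ for $s>0$. By Markov's inequality, $K_{z_t}(y_i,A_s)\to0$. Then \eqref{eq:group} gives $K_z(y_i,A_s)\le\pi'$ for every $z$. Let $s\downarrow0$ and $\pi'\downarrow\pi$.

The risk bound follows because the loss is nonnegative and, given the data, equals the local loss with probability at least $1-\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}\label{pf:comm}

Consider a safe finite protocol and any $\theta^*$. We show that $\Delta(\theta^*)=0$.

Let $\omega_i$ denote the coins of client $i$, and treat the server as a party $0$ without data. A record $t$ occurs exactly when each party, shown the earlier messages in $t$, sends what $t$ prescribes. For party $j$, this is an event $A_{j,t}$ that depends only on its own data and coins. Let $p_{j,t}(\theta_j)$ be its probability. Discard the records that have probability zero for all $\theta$. Write $a_{i,t}(Y_i,\omega_i)$ for the action of client $i$ on record $t$, and put
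\[
h_{i,t}(\theta_i)=\EE_{\theta_i}\Big[\ind_{A_{i,t}}\big(\ell_i(\theta_i,a_{i,t})-\ell_i(\theta_i,T_i)\big)\Big].
\]
These functions are finite. Indeed, the other parameters can be chosen to make every $p_{j,t}$ with $j\ne i$ positive, and a safe protocol has finite risk. By independence,
\begin{equation}\label{eq:rect}
\Delta(\theta)=\sum_{i=1}^n\sum_th_{i,t}(\theta_i)\prod_{j\ne i}p_{j,t}(\theta_j).
\end{equation}

Let $(c_t)$ be a probability vector. Acting alone, client $i$ can draw $t$ from it, play $a_{i,t}$ if $A_{i,t}$ occurs, and play $T_i$ otherwise. This rule has excess risk $\sum_tc_th_{i,t}$. By admissibility, every nonzero function in the cone $\mathcal C_i$ generated by the $h_{i,t}$ is therefore positive somewhere.

The cone is finitely generated, so it is closed in its finite-dimensional span. Its intersection with the unit sphere of that span is compact and is covered by the open sets $\{h:h(\vartheta)>0\}$. Hence there is a finite parameter set $F_i\ni\theta_i^*$ on which every nonzero $h\in\mathcal C_i$ takes a positive value.

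The restriction of $\mathcal C_i$ to $F_i$ is a closed convex cone in $\RR^{F_i}$. It is disjoint from the negative of the probability simplex. Strict separation gives a prior $\mu_i$, positive at every point of $F_i$, with $\int h_{i,t}\,d\mu_i\ge0$ for all $t$.

By \eqref{eq:rect}, $\Delta$ has nonnegative mean under $\mu_1\times\dots\times\mu_n$. Since $\Delta\le0$ and this prior gives positive mass to $\theta^*$, we get $\Delta(\theta^*)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:prelim}}\label{pf:prelim}

(a) Let $T_G(y)=y+\nabla\log(\phi*G)(y)$ be the Bayes rule for $G$. Write $Y=\vartheta+Z$ with $\vartheta\sim G$. Any rule $S$ has Bayes risk $B(G)+\EE\|S(Y)-T_G(Y)\|^2$.

We have $T_G(Y)-Y=-\EE[Z\mid Y]$ and $\PP(\|Y\|>\rho)\le(V+d)/\rho^2$. Since $T(y)-y$ is bounded, the Jensen and Cauchy--Schwarz inequalities give a radius $\rho$, independent of $G$, such that
\[
\EE\big[\|T_G(Y)-T(Y)\|^2\,\ind\{\|Y\|>\rho\}\big]\le\zeta/4 .
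\]
Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on the ball of radius $\rho$. Each $G$ puts mass at least $1/2$ on the ball of radius $\sqrt{2V}$. So $\phi*G$ is bounded below on the support of $\chi$, uniformly in $G$. Its first two derivatives are uniformly bounded.

The fields $\chi\cdot(T_G-T)$ are therefore uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem, finitely many of them form a $\sqrt\zeta/2$-net in the supremum norm. Let $\cG$ be this net together with $0$. The triangle inequality in $L^2$ proves (a).

\medskip
(b) Write $m=\phi*\Pi$. If $\Pi$ were finite, local training on $r$ clients would be the unique Bayes rule for a proper product prior, with finite Bayes risk. It would then be admissible, contrary to Assumption~\ref{as:gauss}. Hence $\int m=\infty$.

We can thus choose smooth, compactly supported functions $\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi_1=1$ and $\chi_2=0$ on $W$, and $t=\int\chi_1m/\int\chi_2m\le\eta/20$. Put $f=t\chi_2-\chi_1$. Since $\int fm=0$, Theorem~\ref{thm:div} gives a field $F$ with $\dv F=fm$. For $g_0=aF/m$ and sufficiently small $a>0$,
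\[
u_{g_0}=2af+a^2\|F/m\|^2\le2af+a\eta/20 .
\]
This is at most $-a$ on $W$ and at most $3a\eta/20\le a\eta/6$ everywhere.

\medskip
(c) View local training on $r$ clients as a rule $S$ on $\RR^{rd}$. By Theorem~\ref{thm:known}, it is dominated by an analytic rule $S+g$. The map $g$ is analytic and not identically zero, so it is nonzero almost everywhere. Let $Q=S+g/2$. The parallelogram identity gives $\Delta_Q(\theta)\le-\frac14\EE_\theta\|g\|^2$.

Let $W^r$ lie in the centered ball of radius $\rho$. For unit vectors $v$, the integral of $\min\{1,\|g\|^2\}\phi$ over $\{y:\langle v,y\rangle>\rho\}$ is positive and continuous in $v$. It is therefore at least some $c>0$. Choosing $v$ with $\theta=\|\theta\|v$ gives
\[
\EE_\theta\|g\|^2\ge c\,e^{\rho\|\theta\|-\|\theta\|^2/2}\ge c\,\PP_\theta(Y\in W^r).
\]
This proves \eqref{eq:reserve}. \qed

\medskip\noindent\emph{The examples.} For $d\le2$ and $T(y)=y$, Assumption~\ref{as:gauss} follows from Theorem~\ref{thm:known}. For $d\ge3$ and Stein's prior, that theorem gives admissibility. Newton's shell theorem gives $m(y)=\EE\max\{\|y\|,\|Z\|\}^{2-d}$. Hence $m$ is radial and nonincreasing, while $\|y\|^{d-2}m(y)$ is nondecreasing in $\|y\|$. So $-(d-2)\le\langle y,\nabla\log m(y)\rangle\le0$, and $\nabla\log m$ is bounded.

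For two clients, add $-2y/\|y\|^2$, $y\in\RR^{2d}$, to local training. By Stein's identity, the excess risk is at most
\[
\big(-4(2d-2)+8(d-2)+4\big)\,\EE\|Y\|^{-2}=-4\,\EE\|Y\|^{-2}<0 .
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put $q=e^{-(1-3\eta)n\eps}$. Since $\eta\le\alpha/12$, we have $(1+\alpha)(1-3\eta)\ge1$. So \eqref{eq:cond} gives $q\le\delta(2n)^{-C/2}$. Also $n\ge n\eps\ge C$ and $\delta_0\ge\delta\eta/2$. For $C$ large enough, it follows that
\begin{equation}\label{eq:large}
\begin{gathered}
\eta n\ge r+4,\qquad q\le\delta/4,\qquad Unq<\delta_0c_Wn^{-r},\\
\frac{4ULk}{\beta\eps}\le\frac{\kappa n}2,\qquad \PP(\nu\le1-\eta n/2)\le\eta .
\end{gathered}
\end{equation}
Let $p(x)=\PP(x+\min\{\nu,\tau-r\}>\tau)$. This equals $0$ for $x\le r$ and $\PP(\nu>\tau-x)$ for $x>r$. Therefore
\begin{equation}\label{eq:p}
p(x)\le q\quad\text{for }x\le\eta n,\qquad
p(x)\le e^{\eps_1}p(x-1)\le3p(x-1)\quad\text{for }x\ge\eta n .
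\end{equation}

\emph{Privacy.} Changing one client's data changes $N$ by at most $1$ and the histograms by at most $2$ in $\ell_1$ norm. Without the truncation of $\nu$, the published values would be $(\eps_1+\beta\eps,0)$-differentially private, and $\eps_1+\beta\eps\le\eps$. Truncation occurs with probability at most $q/2$, so it adds at most $(1+e^\eps)q/2\le\delta/2$ to the privacy inequality. The outputs of the other clients depend only on the published values and their own data. Step 1 adds at most $\delta_0\le\delta/2$. This proves (i).

\medskip
\emph{Selection error.} Fix the data $y$ and put
\[
S_j(g)=\sum_{i\in\cI_j}u_g(y_i),\qquad M(y)=\sum_j\min_{g\in\cG}S_j(g)\in[-U_1n,0].
\]
Let $\bar g_j$ minimize $\sum_l\tilde H_{jl}u_g(w_l)$ over $\cG$, with the same rule for ties. This criterion differs from $S_j(g)$ by at most $\kappa|\cI_j|/6+U\sum_l|\xi_{jl}|$. Hence
\[
\EE_\xi S_j(\bar g_j)\le\min_{g\in\cG}S_j(g)+\frac{\kappa|\cI_j|}3+\frac{4UL}{\beta\eps}.
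\]
Removing client $i\in\cI_j$ shifts at most one Laplace variable, by $1$. So the laws of $\hat g_i$ and $\bar g_j$ are within total variation distance $\beta/4$. It follows that
\[
\EE_\xi u_{\hat g_i}(y_i)\le\EE_\xi u_{\bar g_j}(y_i)+U\beta/2\le\EE_\xi u_{\bar g_j}(y_i)+\kappa/6 .
\]
Summing over clients and using \eqref{eq:large},
\begin{equation}\label{eq:select}
\sum_i\EE_\xi u_{\hat g_i}(y_i)\le M(y)+\kappa n .
\end{equation}

\emph{Safety.} Because client $i$ removes its own contribution, the field it adds to $T$ in Step 4 is a function of $(Y_{-i},\nu,\xi)$. This field is independent of $Y_i$, so \eqref{eq:sure} applies conditionally. By convexity of $g\mapsto u_g$ and independence of $\nu$ and $\xi$, Steps 2--4 have excess risk at most $\EE_\theta\Sigma(Y)$, where
\[
\Sigma(y)=\sum_ip\big(N-\ind_W(y_i)\big)\Big[\eta\,u_{g_0}(y_i)+(1-\eta)\,\EE_\xi u_{\hat g_i}(y_i)\Big].
\]
If $N<\eta n$, then \eqref{eq:p} gives $\Sigma(y)\le Unq\,\ind\{N\ge r\}$.

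Now let $N\ge\eta n$. Clients in $W$ have weight $p(N-1)$ and satisfy $u_{g_0}(y_i)\le-a$. Clients outside $W$ have weight $p(N)\le3p(N-1)$ and satisfy $u_{g_0}(y_i)\le a\eta/6$ and $u_{\hat g_i}(y_i)=0$. By \eqref{eq:select} and $\kappa=a\eta^2/2$,
\[
\Sigma(y)\le p(N-1)\Big[-a\eta^2n+\frac{a\eta^2n}2+\kappa n+(1-\eta)M(y)\Big]=(1-\eta)\,p(N-1)\,M(y).
\]

When $N\ge r$, a random $r$-tuple lies in $W$ with probability at least $n^{-r}$. By \eqref{eq:reserve}, Step 1 therefore contributes at most $-\delta_0c_Wn^{-r}\PP_\theta(N\ge r)$ to $\Delta(\theta)$. Since $\PP_\theta(N\ge r)>0$, \eqref{eq:large} shows that this strictly outweighs the contribution of the case $N<\eta n$. Thus
\begin{equation}\label{eq:final}
\Delta(\theta)<\EE_\theta[\omega M(Y)]\le0,
\qquad\omega=(1-\delta_0)(1-\eta)\,p(N-1)\,\ind\{N\ge\eta n\}.
\end{equation}
This proves (ii).

\medskip
\emph{Accuracy.} Let $\frac1n\sum_i\|\theta_i\|^2\le1/\alpha$. The choice of $W$ gives $\EE(n-N)\le\eta^2n/2$. So $N\ge(1-\eta/2)n$ with probability at least $1-\eta$. On this event, $p(N-1)\ge1-\eta$ by \eqref{eq:large}. Hence $\EE(1-\omega)\le4\eta$, and
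\[
\EE[\omega M]\le\EE M+4\eta U_1n=\EE M+\alpha n/3 .
\]
The expectation of a minimum is at most the minimum of the expectations. With \eqref{eq:sure} and \eqref{eq:final}, this gives
\[
\cR(\theta)\le\sum_j|\cI_j|\min_{g\in\cG}\int R(\vartheta,T+g)\,dG_j+\alpha n/3 .
\]
Clusters whose second moment exceeds $V$ contain at most $n/(\alpha V)$ clients in total. With $g=0$, they contribute at most $\bar Rn/(\alpha V)=\alpha n/3$. For every other cluster, the minimum is at most $B(G_j)+\alpha/3$. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:pure}}\label{pf:pure}

(a) We may assume that the risk is bounded. Put $A_i=\hat\theta_i-Y_i$ and $Z_i=Y_i-\theta_i$, so that $\Delta=\sum_i\EE[A_i^2+2Z_iA_i]$. Note that $\gamma\le1$. By Cauchy--Schwarz, $\sum_i\EE_{\theta^*}A_i^2\ge\gamma^2n/4$.

For $b\in(0,1]$, draw the differences $\theta_i-\theta_i^*$ independently from $\mathrm{Lap}(1/b)$. The density $f$ of $Y_i-\theta_i^*$ satisfies $|f'|\le bf$, so $|\EE[Z_i\mid Y]|\le b$. Also
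\[
f(x)\ge\frac b2e^{-3/2}\phi(x)\int_{-1}^1e^{xt}\,dt\ge\frac b5\phi(x).
\]
By privacy, $\EE[A_i^2\mid Y_i=y_i,Y_{-i}=z]$ varies with $z$ by a factor of at most $e^{n\eps}$. Under the prior we therefore have $\EE A_i^2\ge\frac b5e^{-n\eps}\EE_{\theta^*}A_i^2$. Since $A_i^2-2b|A_i|\ge A_i^2/2-2b^2$,
\[
\frac1n\sup_\theta\Delta(\theta)\ge bs-2b^2,\qquad s=\frac{\gamma^2e^{-n\eps}}{40}.
\]
Taking $b=s/4$ gives $s^2/8$, as claimed.

\medskip
(b) Use Steps 2--4 of Algorithm 1 with accuracy $\alpha/2$ and without truncating $\nu$. This is $(\eps,0)$-private, and \eqref{eq:p} and \eqref{eq:select} still hold. Let $(-\rho,\rho)$ contain $W$ and the support of $g_0$, and let $N'$ be the number of clients in this interval. For $N<\eta n$ we have $\Sigma(y)\le UqN'$. For $N\ge\eta n$ the bound on $\Sigma$ is unchanged.

Replace Step 1 by the following. With probability $\eta$, every client outputs $Y_i-b\max\{-\rho,\min\{Y_i,\rho\}\}$, where $b=Uq/(2\eta)$. This reveals nothing about other clients. By Stein's identity, it contributes at most $\eta(-2b\,\EE N'+b^2\rho^2n)$ to $\Delta$. Its first term cancels $Uq\,\EE N'$. With $\eta$ in place of $\delta_0$ in $\omega$, we obtain
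\[
\Delta(\theta)\le\EE_\theta[\omega M]+\frac{U^2\rho^2}{4\eta}\,q^2n .
\]
The first term is nonpositive. Since $6\eta\le\alpha/4$, the second is at most $n\min\{e^{-(2-\alpha)n\eps},\alpha/2\}$ when $n\eps$ is large enough. The accuracy argument of Section~\ref{pf:main} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bits}}\label{pf:bits}

(a) The shared randomness selects a uniform pair of speakers and a number $\lambda\in(0,1)$ with density $\frac14\lambda^{-3/4}$. Each speaker $j$ broadcasts a bit that equals $1$ with probability $e^{-\lambda Y_j^2/2}$. If both bits are $1$, each nonspeaker outputs $Y_i+g(Y_i)$, where $g(y)=-\frac13\lambda ye^{-\lambda y^2/2}$. All other outputs are local.

Differentiation gives
\[
2g'(y)+g(y)^2\le e^{-\lambda y^2/2}\big(-\tfrac23\lambda+\tfrac79\lambda^2y^2\big).
\]
Group the terms of $\Delta$ by the triple $J$ formed by the two speakers and one listener. With $s_J=\sum_{i\in J}Y_i^2$, Stein's identity gives
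\[
\Delta(\theta)\le\binom n2^{-1}\sum_J\EE_\theta\int_0^1\frac14e^{-\lambda s_J/2}\Big(-2\lambda^{1/4}+\frac79\lambda^{5/4}s_J\Big)d\lambda .
\]
Integration by parts gives $\int_0^1\lambda^{5/4}se^{-\lambda s/2}d\lambda\le\frac52\int_0^1\lambda^{1/4}e^{-\lambda s/2}d\lambda$. Therefore
\begin{equation}\label{eq:two}
\Delta(\theta)\le-\frac1{72}\binom n2^{-1}\sum_J\EE_\theta\int_0^1\lambda^{1/4}e^{-\lambda s_J/2}\,d\lambda<0 .
\end{equation}

(b) Consider a safe protocol of this kind. Merge two clients $i,j$ into one client with a two-dimensional mean. Its local rule is admissible by Theorem~\ref{thm:known}, so Lemma~\ref{lem:off} applies to it.

Let $E$ be the event that no client outside $\{i,j\}$ is selected to speak. Neither $E$ nor the pair's outputs on $E$ depend on the other clients' data. Letting $\eta\to0$ in Lemma~\ref{lem:off} shows that the pair's outputs are almost surely local on $E$. This holds for every pair, so all outputs are almost surely local. \qed

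\subsection{Proof of Corollary~\ref{cor:sample}}\label{pf:sample}

Let $\mathcal P$ be Algorithm 1 with accuracy $\alpha'$, $k=1$, $\eps=1$ and $\delta=1/2$, on a fixed number $h$ of clients that satisfies \eqref{eq:cond}. In a federation of size $n\ge h$, choose $h-1$ speakers uniformly. Each other client simulates $\mathcal P$ on itself and the speakers and uses its own output. The speakers use $T$. If $J$ is a uniform set of $h$ clients, then
\[
\Delta(\theta)=\frac{n-h+1}h\,\EE_J\Delta_{\mathcal P}(\theta_J)<0 .
\]
Suppose that $\frac1n\sum_i\|\theta_i\|^2\le1/\alpha$. The empirical distribution $G_J$ of $\theta_J$ has second moment above $1/\alpha'$ with probability at most $\alpha'/\alpha$. In that case $\mathcal P$ still has risk at most $\bar Rh$, by safety. The function $B$ is concave, so $\EE_JB(G_J)\le B(G_1)$. Hence
\[
\cR(\theta)/n\le B(G_1)+\alpha'+\bar R\alpha'/\alpha+\bar Rh/n .
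\]
This is at most $B(G_1)+\alpha/2$ for small $\alpha'$ and large $n$.

For (a), each client independently publishes $Y_i$ with probability $\delta$ and a blank symbol otherwise. If at least $h-1$ clients publish, the speakers are chosen uniformly among them. By symmetry, they are then uniform among all clients. Otherwise everyone uses $T$. When $n\delta\ge C$, this second case has probability at most $\min\{1/2,\alpha/(2\bar R)\}$.

For (b), take $Q$ to be the protocol of Theorem~\ref{thm:bits}(a) with three clients. By \eqref{eq:two} it satisfies \eqref{eq:reserve}, which is the only property of $Q$ that we used. To simulate $\mathcal P$, a listener needs only the shared $\lambda$ and, from each speaker, a cell index and one bit. \qed

\subsection{Proof of Corollary~\ref{cor:hlm}}\label{pf:hlm}

If $x<1$, then $\pi\le n\delta e^{n\eps}\to0$ in Theorem~\ref{thm:priv}. Since $\cR^{\rm lt}\le\bar Rn$, no safe private protocol saves more than $o(n)$. Local training itself is safe and private.

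If $x>1$, fix $\alpha<\min\{1,x-1\}$. Condition \eqref{eq:cond} eventually holds. The moment condition in Theorem~\ref{thm:main}(iii) fails with probability at most $\alpha V_0$, and the risk is then at most $\bar Rn$. By concavity of $B$,
\[
\EE\,\cR(\theta)\le\sum_j|\cI_j|\,\EE B(\Gamma_j)+\alpha(1+V_0\bar R)n .
\]
The sum is the Bayes risk of a statistician who is also told $\Gamma_1,\dots,\Gamma_k$, so it is at most $\cR^*$. Let $\alpha$ tend to zero slowly. The matching lower bound holds by the definition of $\cR^*$. \qed

\section{Useful Results}

\begin{theorem}[Compactness of randomized rules \cite{LeCam55,Brown86}]\label{thm:compact}
Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space, and let $\mathcal A$ be a compact metric space. Consider the functions $\psi(y,a)$ that are measurable in $y$, continuous in $a$, and satisfy $\int\sup_a|\psi|\,d\lambda<\infty$. The set of Markov kernels into $\mathcal A$ is compact in the weakest topology that makes all the maps $K\mapsto\iint\psi(y,a)K(y,da)\lambda(dy)$ continuous.
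\end{theorem}

\begin{theorem}[\cite{Stein56,Brown71,Brown86}]\label{thm:known}
Let $Y\sim N(\theta,I_p)$, with squared error loss.
\begin{enumerate}
\item Every inadmissible rule is dominated by an admissible rule.
\item Every admissible rule equals $y+\nabla\log m(y)$ almost everywhere, where $m=\phi*\Pi$ is finite everywhere for a nonzero measure $\Pi$. In particular, $m$ is positive and real analytic.
\item The rule $Y$ is admissible if and only if $p\le2$.
\item For $p\ge3$, the generalized Bayes rule of the prior $\|\theta\|^{2-p}$ is admissible.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{DR14}]\label{thm:dp}
Adding independent $\mathrm{Lap}(s/\eps)$ noise to the coordinates of a statistic with $\ell_1$ sensitivity $s$ is $(\eps,0)$-differentially private. An adaptive composition of $t$ mechanisms, each $(\eps,\delta)$-differentially private, is $(t\eps,t\delta)$-differentially private.
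\end{theorem}

\begin{theorem}[Poincar\'e lemma with compact supports \cite{BT82}]\label{thm:div}
A smooth, compactly supported function on $\RR^d$ with integral zero is the divergence of a smooth, compactly supported vector field.
\end{theorem}

\end{document}
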